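\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\IEEEoverridecommandlockouts

\usepackage{amsfonts,amssymb,amsmath}
\usepackage{cite}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Lg}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\err}{\operatorname{err}}

\title{\bf Rigid Body Attitude and Gyro Bias Estimation using Multi-rate Sensors: An Exact Condition on the Sampling Schedule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The attitude of a rigid body is estimated from a fast gyro with unknown constant bias and from known directions sampled at deterministic or random instants. The angular speed is at most $\bar\Omega$, the known bias bound is positive and at most $\bar\Omega/2$, the motion does not depend on the sampling, and the reported directions satisfy a non-collinearity condition. In this setting we determine all schedules that admit an estimator which is uniformly, globally and exponentially stable in mean square and robust to bounded noise. They are the schedules that, with a uniform probability, keep leaving a neighborhood of every fixed set of times spaced at least $2\pi/\bar\Omega$ apart. For bounded, independent and identically distributed gaps, this means that the greatest common divisor of the possible gaps is below $2\pi/\bar\Omega$, however long the gaps are. For asynchronous sensors with Poisson clocks of arbitrary rates, a stochastic Lyapunov identity yields a constant-gain filter with the same stability property and its exact gain limit. In the absence of noise, a variant of this filter recovers the attitude almost surely from a gyro with unknown bias, scale factors and alignment, with no excitation condition.
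\end{abstract}

\section{Introduction}\label{sec:1}

Spacecraft, aerial vehicles and underwater robots usually obtain their attitude from a rate gyro together with sensors that observe known inertial directions. The gyro is fast but biased. The direction sensors are slow, and they need not report together or at regular times. This paper asks on which sampling schedules the attitude can be recovered from every initial estimate.

Two directions observed at the same time determine the attitude, through the TRIAD construction \cite{black} or through Wahba's least squares problem \cite{wahba}, which a singular value decomposition solves \cite{markley}. Filters that also use a gyro are surveyed in \cite{survey}. When directions are available continuously, the gyro bias can be estimated along with the attitude, almost globally \cite{mahony} or globally \cite{batista,martin,berkane17}. Bias compensation from scalar measurements is treated in \cite{melis}.

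For multi-rate sensors, Bhatt, Sukumar and Sanyal \cite{bss} propagate the last observed directions with the gyro and feed them to a discrete-time filter. Their main theorem asserts almost global asymptotic stability when at least two directions are observed every $n$ gyro steps and all measurements, including the gyro, are exact. Its proof, like the one in the sequel \cite{bss2}, truncates the matrix exponential. Almost global results for intermittent directions are also given in \cite{khosravian,berkane19}. The strongest result known to us is that of Wang and Tayebi \cite{wang}, who prove global asymptotic stability for asynchronous directions with bounded gaps, again with an exact gyro. With an exact gyro the length of the gaps is immaterial, since an old measurement can be carried forward without error. With an unknown bias it matters, because two biases can produce the same samples. General methods for sampling a continuous-time observer, such as \cite{karafyllis}, avoid this difficulty by requiring short gaps.

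We extend the theorem of \cite{bss} to a biased gyro, bounded noise and irregular schedules, which may deliver one direction at a time. Its conclusion is strengthened to global exponential stability, in mean square when the schedule is random.
\begin{itemize}
\item Theorem~\ref{th:1} gives a necessary and sufficient condition on the schedule. It assumes a positive bias bound of at most half the speed bound, a motion that does not depend on the schedule, and non-collinear directions in the sense of Assumption~\ref{as:1}. If the condition fails, no estimator of even the attitude alone is uniformly convergent and robust to noise.
\item Theorem~\ref{th:2} gives a constant-gain filter for sensors with independent Poisson clocks, together with its exact gain limit. The mean rates may be arbitrarily small relative to the bounds on speed and bias, and the motion may depend on past samples.
\item Theorem~\ref{th:3} shows, for Poisson clocks and noise-free data, that the attitude can be recovered with an uncalibrated gyro.
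\end{itemize}

Several ideas come from earlier work. That random sampling can prevent aliasing goes back to Shapiro and Silverman \cite{shapiro}, whose term ``alias-free'' we borrow. Park and Sahai \cite{park} use jitter for intermittent Kalman filtering of linear systems. The estimator of Theorem~\ref{th:1} is a bank of predictors on a rescaled parameter grid, in the manner of \cite{chong,meijer}. The filter of Theorem~\ref{th:2} is a sampled form of the observer of Martin and Sarras \cite{martin}, with partial resets as in \cite{wang}. Its analysis adapts the Lyapunov function of \cite{martin} to Poisson sampling, a standard model in sampled-data control \cite{basu}. To our knowledge, the characterization of the schedules and the guarantees at arbitrary Poisson rates are new.

Section~\ref{sec:2} proves two geometric lemmas. Section~\ref{sec:3} contains the measurement model, the estimators and the theorems. Section~\ref{sec:4} evaluates the condition for common schedules, and Section~\ref{sec:5} concludes.

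\section{Attitude determination from direction measurements}\label{sec:2}

The attitude $R\in SO(3)$ maps body coordinates to inertial coordinates, so an inertial unit vector $e$ is seen in the body as $u=R^Te$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm, and define $a^\times$ by $a^\times y=a\times y$. Minimizers and rotation axes are always selected by a fixed Borel rule.

\subsection{Wahba's cost function}

Let $X,Y\in SO(3)$, and let $XY^T$ be a rotation by $\theta$ about the unit vector $a$. Then $\|X-Y\|=2|\sin(\theta/2)|$ and
\begin{equation}\label{eq:axis}
|(X-Y)^Te|=|e-XY^Te|=\|X-Y\|\,|a\times e|.
\end{equation}
For unit vectors $e_1,\dots,e_J$ and any $y_1,\dots,y_J\in\mathbb R^3$, put
\[
\mathcal U(X)=\sum_{j}|e_j-Xy_j|^2,\qquad
\sigma^2=\min_{|a|=1}\sum_j|a\times e_j|^2 .
\]
Here $\sigma>0$ unless the $e_j$ are collinear. For $J=2$,
\begin{equation}\label{eq:sigma}
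\sigma^2=1-|e_1\cdot e_2|\ge\tfrac12|e_1\times e_2|^2 .
\end{equation}

\begin{lemma}\label{lem:1}
If $\sigma>0$ and $X$ minimizes $\mathcal U$ on $SO(3)$, then $\|X-Y\|\le2\sqrt{\mathcal U(Y)}/\sigma$ for all $Y\in SO(3)$.
\end{lemma}

\begin{proof}
By \eqref{eq:axis} and the triangle inequality,
\begin{align*}
\sigma\|X-Y\|&\le\Big(\sum_j|X^Te_j-Y^Te_j|^2\Big)^{1/2}\\
&\le\sqrt{\mathcal U(X)}+\sqrt{\mathcal U(Y)},
\end{align*}
and $\mathcal U(X)\le\mathcal U(Y)$.
\end{proof}

\subsection{Drift between two propagated attitudes}

The next lemma shows that the effect of a constant gyro error cannot cancel in less than the time of one full turn. The chord estimate in its proof is the classical argument of Schur and Schwarz for curves of bounded curvature \cite{chern}.

\begin{lemma}\label{lem:2}
Let $\dot R_j=R_j\Omega_j^\times$ on $[s,s+\tau]$ for $j=1,2$, and let $Q=R_1R_2^T$.

(a) $\|Q(s+\tau)-Q(s)\|\le\int_s^{s+\tau}|\Omega_1-\Omega_2|\,dt$.

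(b) If $\Omega_1-\Omega_2=\delta$ is constant, $|\Omega_1|,|\Omega_2|,|\delta|\le w$ and $0<w\tau\le2\pi$, then
\[
\|Q(s+\tau)-Q(s)\|\ge\frac{2|\delta|}{w}\sin\frac{w\tau}{2}\cos\frac{w\tau}{4}.
\]
\end{lemma}

\begin{proof}
Part (a) follows from $\dot Q=R_1(\Omega_1-\Omega_2)^\times R_2^T$.

For (b), let $\delta\ne0$. Lift $R_j$ to unit quaternions with $\dot q_j=q_j\Omega_j/2$. Then $q=q_1\bar q_2$ lifts $Q$, and $\dot q=|\delta|\chi/2$, where $\chi=q_1\delta\bar q_2/|\delta|$ is a unit vector of $\mathbb R^4$. We have $|\dot\chi|\le(|\Omega_1|+|\Omega_2|)/2\le w$. With $t_0=s+\tau/2$ we have $w|t-t_0|\le\pi$, so $\chi(t)\cdot\chi(t_0)\ge\cos(w(t-t_0))$. Integration gives
\[
|q(s+\tau)-q(s)|\ge\frac{|\delta|}{w}\sin\frac{w\tau}{2}.
\]
The angle $\phi$ between $q(s)$ and $q(s+\tau)$ is at most $|\delta|\tau/2\le w\tau/2\le\pi$. The claim follows, since
\begin{align*}
\|Q(s+\tau)-Q(s)\|&=2\sin\phi\\
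&=2\,|q(s+\tau)-q(s)|\cos(\phi/2).
\end{align*}
\end{proof}

\section{Estimators in the presence of multi-rate measurements and gyro bias}\label{sec:3}

\subsection{Attitude kinematics and measurement model}

The attitude and the gyro reading satisfy
\begin{equation}\label{eq:model}
\dot R=R\Omega^\times,\qquad \Omega^m=\Omega+b+v .
\end{equation}
Here $\Omega$ and $v$ are piecewise continuous, $|\Omega|\le\bar\Omega$, and the constant bias $b$ lies in $\B=\{c\in\mathbb R^3:|c|\le\bar b\}$. The Euclidean projection onto $\B$ is denoted by $\Pi$.

Suppose that $\Omega$ equals $(\Omega_i+\Omega_{i+1})/2$ between the gyro times $ih$ and $(i+1)h$, and likewise for $\Omega^m$. Then \eqref{eq:model} gives exactly the discrete kinematics of \cite{bss},
\begin{equation}\label{eq:disc}
R_{i+1}=R_i\exp\big(\tfrac h2(\Omega_i+\Omega_{i+1})^\times\big),
\end{equation}
and every propagation step below is a finite product of exponentials.

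A \emph{schedule} is a possibly random sequence $(\tau_i,E_i)_{i\ge1}$. The instants satisfy $0<\tau_1<\tau_2<\cdots$ and $\tau_i\to\infty$, and $E_i$ is a finite nonempty list of unit vectors. At time $\tau_i$ the estimator receives each $e\in E_i$ together with a vector $u^m$. The noise is bounded by some $\nu\in[0,1]$, which the estimators we construct do not need to know:
\begin{equation}\label{eq:noise}
|u^m-R(\tau_i)^Te|\le\nu,\qquad |v(t)|\le\nu .
\end{equation}
Let $\F_t$ be the $\sigma$-field generated by the pairs $(\tau_i,E_i)$ with $\tau_i\le t$. The noise may be any process adapted to $(\F_t)$ that obeys \eqref{eq:noise}. Further randomness that is independent of the schedule is covered by conditioning on it.

An \emph{estimator} can be started at any time $s\ge0$ from an estimate in $SO(3)\times\B$. It computes $(\hat R(t),\hat b(t))$ from this initial estimate, the measurements taken in $(s,t]$, and the schedule up to time $t$. Its error is
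\[
\err(t)=\|\hat R(t)-R(t)\|+|\hat b(t)-b| .
\]
The angular velocity estimate $\Omega^m-\hat b$ is then within $\err(t)+\nu$ of $\Omega$.

\subsection{Attitude state estimation on a general schedule}\label{sec:3b}

In this subsection $0<\bar b\le\bar\Omega/2$, and the motion $(R,\Omega,b)$ is nonrandom. Let $\mathcal G_i$ be the $\sigma$-field generated by $\tau_i$ and the first $i-1$ pairs of the schedule.

\begin{assumption}\label{as:1}
There is $\eta\in(0,1]$ such that, for all $i$ and every $\mathcal G_i$-measurable unit vector $a$,
\[
\Prob\Big(\max_{e\in E_i}|a\times e|\ge\eta\,\Big|\,\mathcal G_i\Big)\ge\eta\quad\text{a.s.}
\]
\end{assumption}

By \eqref{eq:sigma}, this holds if every $E_i$ contains two directions with $|e\times e'|\ge2\eta$, as is the case for the fixed directions of \cite{bss}. It also holds if a fair coin decides which one of two such directions is reported.

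Let $T_*=2\pi/\bar\Omega$. Call $Z\subset\mathbb R$ \emph{sparse} if distinct points of $Z$ are at least $T_*$ apart; the empty set is allowed. Write $Z^\eps=Z+[-\eps,\eps]$.

\begin{definition}
The schedule is \emph{alias-free} if there are $L,\eps>0$ such that, for all $s\ge0$ and every nonrandom sparse $Z$,
\begin{equation}\label{eq:af}
\Prob\big(\exists i:\ \tau_i\in(s,s+L]\setminus Z^\eps\,\big|\,\F_s\big)\ge\tfrac12\quad\text{a.s.}
\end{equation}
\end{definition}

Any constant in $(0,1)$ may replace $1/2$ in this definition, as one sees by concatenating intervals.

We now construct an estimator for an alias-free schedule. Put $p=\eta/2$ and
\begin{align*}
\eps_1&=\min\Big\{\frac{T_*}{4},\frac{\eps}{2+4L/T_*}\Big\},\qquad
w=\frac{2\pi}{T_*-\eps_1/2},\\
\kappa_0&=\frac1w\min_{\eps_1\le\tau\le T_*-\eps_1}\sin\frac{w\tau}{2}\cos\frac{w\tau}{4},\\
\kappa&=\min\{1,\ \eta\kappa_0/2,\ w/\bar\Omega-1\}.
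\end{align*}
All these numbers are positive. For an integer $M\ge1$, let
\[
H=3ML,\quad K=\frac{5(H+1)}{\eta},\quad \Lambda=\frac K\kappa,\quad \zeta=\frac1{16\Lambda^4}.
\]
Let $\Xi$ be a $\zeta$-net of the closed unit ball of $\mathbb R^3$, contained in that ball, with at most $(3/\zeta)^3$ points. Fix $M$ so large that
\begin{equation}\label{eq:M}
6\,(3/\zeta)^3(1-p)^M\le2^{-11}\Lambda^{-8}.
\end{equation}
This is possible because $\Lambda$ is an affine function of $M$.

The estimator works on the windows $(s_k,s_{k+1}]$, where $s_k=s+kH$. The reports in a window are ordered by time and then by position in the list. The \emph{anchor} of the window consists of the first report, with direction $e'$, and the first later report whose direction $e''$ satisfies $|e'\times e''|\ge\eta$, if these exist. For a trial bias $c$, solve
\[
\dot G_c=G_c(\Omega^m-c)^\times,\qquad G_c(s_k)=I .
\]
If there is an anchor, let $X_c$ minimize Wahba's cost $\sum|e-XG_c(\tau)u^m|^2$ over its two reports $(\tau,e,u^m)$. The \emph{score} $\rho(c)$ is the largest of the following numbers:
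\begin{itemize}
\item zero and the speed excess $\sup_{(s_k,s_{k+1}]}|\Omega^m-c|-\bar\Omega$;
\item the residuals $|e-X_cG_c(\tau)u^m|$ of all reports in the window that follow the anchor.
\end{itemize}
The score can be computed recursively with fixed memory.

Start with $\hat b_0=\hat b(s)$ and $r_0=0$. On $[s_k,s_{k+1})$, set $\hat b=\hat b_k$ and $\dot{\hat R}=\hat R(\Omega^m-\hat b_k)^\times$. If the window has an anchor, update at its end by
\begin{equation}\label{eq:bank}
\begin{cases}
\hat b_{k+1}=\arg\min\{\rho(c):c\in\Pi(\hat b_k+r_k\Xi)\}\\
r_{k+1}=\rho(\hat b_{k+1})/\kappa\\
\hat R(s_{k+1})=X_{\hat b_{k+1}}G_{\hat b_{k+1}}(s_{k+1}).
\end{cases}
\end{equation}
Otherwise $\hat b$, $r$ and $\hat R$ do not jump.

\begin{lemma}\label{lem:3}
Let Assumption~\ref{as:1} and \eqref{eq:af} hold, and consider the window $(s_k,s_{k+1}]$.

(a) If it has an anchor, then for every $c$ both $\rho(c)$ and $\|X_cG_c(s_{k+1})-R(s_{k+1})\|$ are at most $K(|c-b|+\nu)$.

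(b) Let $c\in\B$ be $\F_{s_k}$-measurable. With conditional probability at least $1-3(1-p)^M$ given $\F_{s_k}$, the window has an anchor and
\begin{equation}\label{eq:lower}
\rho(c)\ge\kappa|c-b|-K\nu .
\end{equation}
\end{lemma}

\begin{proof}
Write $\delta=c-b$.

(a) Let $D=(H+1)(|\delta|+\nu)$. By Lemma~\ref{lem:2}(a),
\[
\|R(s_k)G_c(t)-R(t)\|\le H(|\delta|+\nu)
\]
throughout the window. Hence $|e-R(s_k)G_c(\tau)u^m|\le D$ for every report. Lemma~\ref{lem:1} and \eqref{eq:sigma} give $\|X_c-R(s_k)\|\le4D/\eta$. Each residual, and the attitude error in the statement, is therefore at most $5D/\eta=K(|\delta|+\nu)$. The speed excess is at most $|\delta|+\nu$.

(b) Divide the window into $3M$ blocks of length $L$. We first record a fact about one block $(t,t+L]$. Let $Z$ be an $\F_t$-measurable sparse set that takes finitely many values. Let $a(\tau)$ be a unit vector, jointly measurable in $\tau$ and $\F_t$. Then, with conditional probability at least $p$ given $\F_t$,
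\begin{equation}\label{eq:block}
\exists\,\tau_i\in(t,t+L]\setminus Z^\eps,\ e\in E_i:\quad|a(\tau_i)\times e|\ge\eta .
\end{equation}
Indeed, the event that $\tau_i$ is the first instant in $(t,t+L]\setminus Z^\eps$ belongs to $\mathcal G_i$. On this event, $a(\tau_i)$ and all $\F_t$-measurable quantities are determined by $\mathcal G_i$. Apply Assumption~\ref{as:1} on each of these disjoint events, sum over $i$, and use \eqref{eq:af} for each value of $Z$.

Take $Z=\emptyset$ in \eqref{eq:block}. The first $M$ blocks contain a report except with probability at most $(1-p)^M$. Taking $a=e'$ in the next $M$ blocks, we see that the anchor is complete after $2M$ blocks except with probability at most $2(1-p)^M$. Suppose that it is.

If $\delta=0$, then \eqref{eq:lower} is trivial. In all cases $|\delta|\le2\bar b\le\bar\Omega$. If $|\Omega-\delta|>w$ somewhere in the window, the speed excess is at least $w-\bar\Omega-\nu\ge\kappa|\delta|-\nu$, and \eqref{eq:lower} holds again. So assume that $\delta\ne0$ and $|\Omega-\delta|\le w$ in the window.

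Let $G_c^0$ be defined like $G_c$ but with $v=0$, and let $Q_c=R\,(G_c^0)^T$. Since the motion is nonrandom, the whole path $Q_c$ is a nonrandom continuous function of $c$. Every report satisfies $|G_c(\tau)u^m-Q_c(\tau)^Te|\le(H+1)\nu$. Thus \eqref{eq:lower} follows if some report after the anchor satisfies
\begin{equation}\label{eq:detect}
|(X_c-Q_c(\tau))^Te|\ge\kappa|\delta| .
\end{equation}

Fix one of the last $M$ blocks $(t,t+L]$. The pair $(c,X_c)$ is $\F_t$-measurable. Consider
\[
S=\{\tau\in[t,t+L]:\|Q_c(\tau)-X_c\|<\kappa_0|\delta|\}.
\]
By Lemma~\ref{lem:2}(b), no two points of $S$ have their distance in $[\eps_1,T_*-\eps_1]$. As $2\eps_1<T_*-\eps_1$, being closer than $\eps_1$ is an equivalence relation on $S$. If $S\ne\emptyset$, choose representatives $x_0<\dots<x_m$ of its classes. They are more than $T_*-\eps_1$ apart, so $m\le2L/T_*$. The set
\[
Z_0=\{x_l+l\eps_1:0\le l\le m\}\subset[t,t+L+\eps]
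\]
is sparse, and $S\subset Z_0^{\eps/2}$ because $(m+1)\eps_1\le\eps/2$.

The nonempty sparse subsets of $[t,t+L+\eps]$ form a totally bounded family in the Hausdorff metric. Fix a finite nonrandom $\eps/2$-net of this family. By the above, the net has a member $Z$ with $S\subset Z^\eps$; take the first one. For fixed $Z$ this inclusion is a closed condition on $(c,X_c)$, so the choice is $\F_t$-measurable.

Apply \eqref{eq:block} with this $Z$ and with $a(\tau)$ the axis of $X_cQ_c(\tau)^T$. The instant it provides is not in $S$. By \eqref{eq:axis}, the left side of \eqref{eq:detect} is then at least $\eta\kappa_0|\delta|$. Hence each of the last $M$ blocks yields \eqref{eq:detect} with conditional probability at least $p$, and all of them fail with probability at most $(1-p)^M$.
\end{proof}

\begin{theorem}\label{th:1}
Consider the model \eqref{eq:model}, \eqref{eq:noise} with nonrandom motions, $0<\bar b\le\bar\Omega/2$, and a schedule that satisfies Assumption~\ref{as:1}. The following statements are equivalent.

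(i) The schedule is alias-free.

(ii) There are an estimator and constants $C,\mu>0$ such that, for every motion, noise and initial estimate, and all $t\ge s\ge0$,
\begin{equation}\label{eq:ges}
\E[\err(t)^2\,|\,\F_s]\le Ce^{-\mu(t-s)}\err(s)^2+C\nu^2 .
\end{equation}

(iii) There are an estimator and functions $f,g$, with $f(t)\to0$ as $t\to\infty$ and $g(\nu)\to0$ as $\nu\to0$, such that for the initial estimate $(I,0)$, every motion and noise, and all $t\ge s\ge0$,
\[
\E\big[\|\hat R(t)-R(t)\|\,\big|\,\F_s\big]\le f(t-s)+g(\nu).
\]

When (i) holds, the scheme \eqref{eq:bank} satisfies \eqref{eq:ges} with $\mu=(\ln2)/H$.
\end{theorem}

\begin{proof}
\emph{(i) implies (ii).} For the scheme \eqref{eq:bank}, define
\[
\beta_k=|\hat b_k-b|+\nu,\qquad y_k=\beta_k+\|\hat R(s_k)-R(s_k)\|.
\]
Lemma~\ref{lem:3}(a) and induction give $r_k\le\Lambda\beta_k$. Since $\Pi$ is nonexpansive and fixes $b$,
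\begin{equation}\label{eq:always}
\beta_{k+1}\le\beta_k+r_k\le2\Lambda\beta_k .
\end{equation}
Within a window the attitude error grows by at most $H\beta_k$, and after an update it is at most $K\beta_{k+1}$. As $H+1\le K\le\Lambda$, it follows on every sample path that $y_{k+1}\le4\Lambda^2y_k$, and that $\err(t)\le4\Lambda^2y_k$ on $[s_k,s_{k+1})$.

Call a window \emph{good} if it has an anchor and \eqref{eq:lower} holds for all its trial biases. Suppose that windows $k$ and $k+1$ are good. Applying \eqref{eq:lower} to $\hat b_{k+1}$ in the first of them gives
\[
|\hat b_{k+1}-b|\le r_{k+1}+\Lambda\nu .
\]
Hence the second has a trial bias $c$ with $|c-b|\le\zeta r_{k+1}+\Lambda\nu$. By minimality and Lemma~\ref{lem:3}(a), $r_{k+2}\le\Lambda(|c-b|+\nu)$. Applying \eqref{eq:lower} to $\hat b_{k+2}$ now gives
\[
\beta_{k+2}\le r_{k+2}+(\Lambda+1)\nu\le\Lambda\zeta r_{k+1}+(\Lambda+1)^2\nu .
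\]
By \eqref{eq:always}, $r_{k+1}\le2\Lambda^2y_k$. Therefore
\[
y_{k+2}\le2\Lambda\beta_{k+2}\le4\zeta\Lambda^4y_k+8\Lambda^3\nu=\tfrac14y_k+8\Lambda^3\nu .
\]

The trial biases of a window are known at its start. By Lemma~\ref{lem:3}(b) and \eqref{eq:M}, the conditional probability given $\F_{s_k}$ that at least one of the two windows is not good is at most $2^{-11}\Lambda^{-8}$. In that case we still have $y_{k+2}^2\le2^8\Lambda^8y_k^2$. Thus
\[
\E[y_{k+2}^2\,|\,\F_{s_k}]\le\tfrac18y_k^2+128\Lambda^6\nu^2+\tfrac18y_k^2 .
\]
Iteration gives $\E[y_{2l}^2|\F_s]\le4^{-l}y_0^2+171\Lambda^6\nu^2$. Since $y_0=\err(s)+\nu$ and $\err(t)\le16\Lambda^4y_{2l}$ on $[s_{2l},s_{2l+2})$, we obtain \eqref{eq:ges}.

\emph{(ii) implies (iii).} Use Jensen's inequality and the bound $\err(s)\le2+\bar b$.

\emph{(iii) implies (i).} Choose $L>T_*/2$ and $\eps\in(0,1/(2\bar b)]$ so that $f(L)$, $f(L-T_*/2)$ and $g(2\bar b\eps)$ are all below $\bar b/(8\bar\Omega)$. Suppose that (i) fails. Then there are $s$ and a sparse $Z$ for which the event
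\[
A=\{\text{all instants in $(s,s+L]$ lie in $Z^\eps$}\}
\]
satisfies $\Prob(A|\F_s)>1/2$ with positive probability. By adding points, we may assume that $Z$ is unbounded above and below.

Let $z<z'$ be consecutive points of $Z$, and put
\[
m=\Big\lfloor\frac{z'-z}{T_*}\Big\rfloor\ge1,\qquad
\omega=\frac{2\pi m}{z'-z}\in(\bar\Omega/2,\bar\Omega].
\]
In particular $\omega>\bar b$. Fix orthonormal vectors $a_1,a_2$, and on $[z,z')$ set
\[
b_\pm=\pm\bar b\,a_1,\quad \Omega^m=\sqrt{\omega^2-\bar b^2}\,a_2,\quad \Omega_\pm=\Omega^m-b_\pm .
\]
Doing so on every gap of $Z$ defines two admissible motions with the same gyro reading. Since $|\Omega_\pm|=\omega$, each makes exactly $m$ turns on $[z,z']$. We may therefore take $R_+=R_-=I$ on all of $Z$. By Lemma~\ref{lem:2}(a), $\|R_+-R_-\|\le2\bar b\eps$ on $Z^\eps$.

Measure the first motion without noise. For the second, report $R_+^Te$ at instants in $Z^\eps$ and $R_-^Te$ at all others. Both obey \eqref{eq:noise} with $\nu=2\bar b\eps$. On $A$ the data in $(s,s+L]$ coincide, and so do the estimates.

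Apply Lemma~\ref{lem:2}(b) with $w=\bar\Omega$ and $\tau=T_*/2$. The values of $R_+R_-^T$ at the times $s+L-T_*/2$ and $s+L$ differ by at least $2\sqrt2\,\bar b/\bar\Omega$. At one of these times, therefore, $\|R_+-R_-\|\ge\bar b/\bar\Omega$. At that time the two conditional mean errors add up to at least $\Prob(A|\F_s)\,\bar b/\bar\Omega$, which exceeds $\bar b/(2\bar\Omega)$ with positive probability. By (iii), their sum is below $\bar b/(2\bar\Omega)$ almost surely. This is a contradiction.
\end{proof}

For a nonrandom schedule, \eqref{eq:ges} is a deterministic bound.

The bias-free setting of \cite{bss} is the elementary limiting case $\bar b=0$. The only trial bias is then $0$, and with $H=nh$ every window has an anchor. The proof of Lemma~\ref{lem:3}(a) gives $\err(t)\le(K+H)\nu$ after the first window, for every $n$, motion and initial estimate. The need for condition (i) is thus caused by the bias, and it arises for every $\bar b>0$, however small.

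\subsection{Attitude state estimation on Poisson schedules using the Lyapunov approach}

The bank in \eqref{eq:bank} is very large. For Poisson sampling, a single constant-gain filter suffices.

Let $e_1,\dots,e_J$ be fixed unit vectors, not all collinear. Sensor $j$ reports a measurement $u_j^m$ of $u_j=R^Te_j$ at the points of a Poisson process of rate $\lambda_j>0$, and these processes are independent. No relation between $\bar b$, $\bar\Omega$ and the $\lambda_j$ is imposed. The angular velocity may now be adapted to $(\F_t)$, as it is when the estimate is used for feedback.

Fix gains $\alpha\in(0,1]$ and $\gamma>0$. Start from any $\hat u_j(0)$ of norm at most one, for instance $\hat R_0^Te_j$ for an initial guess $\hat R_0$. Between reports, $\hat b$ is constant and
\begin{equation}\label{eq:flow}
\dot{\hat u}_j=-(\Omega^m-\hat b)\times\hat u_j .
\end{equation}
When sensor $j$ reports, update by
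\begin{equation}\label{eq:jump}
\begin{cases}
\hat b^+=\Pi\big(\hat b-\gamma\lambda_j\,u_j^m\times\hat u_j\big)\\
\hat u_j^+=\hat u_j+\alpha(u_j^m-\hat u_j).
\end{cases}
\end{equation}
The attitude estimate $\hat R$ minimizes $\sum_j|e_j-\hat R\hat u_j|^2$. Write $\delta=\hat b-b$, $z_j=u_j-\hat u_j$, $z=(z_1,\dots,z_J)$ and $x=(\delta,z)$. By Lemma~\ref{lem:1},
\begin{equation}\label{eq:out}
\|\hat R-R\|\le2|z|/\sigma .
\end{equation}

\begin{theorem}\label{th:2}
Consider the filter \eqref{eq:flow}, \eqref{eq:jump} on the Poisson schedule above, with any $\lambda_j,\bar\Omega,\bar b>0$.

(a) The inequality $\gamma<\alpha(2-\alpha)$ is necessary and sufficient for the existence of $C,\mu>0$ such that
\begin{equation}\label{eq:pges}
\E|x(t)|^2\le Ce^{-\mu t}|x(0)|^2+C\nu^2,\qquad t\ge0,
\end{equation}
for every motion, noise and initial state with $\hat b(0)\in\B$.

(b) Let $\gamma<\alpha(2-\alpha)$ and $\nu=0$, and omit $\Pi$ from \eqref{eq:jump}. There is $\mu'>0$ such that, for every bias $b\in\mathbb R^3$, motion and initial state,
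\[
\limsup_{t\to\infty}t^{-1}\ln|x(t)|\le-\mu'\quad\text{a.s.}
\]
\end{theorem}

\begin{proof}
For a function $F$ of the state, let $\Lg F$ be its derivative between reports plus $\sum_j\lambda_j\Delta_jF$, where $\Delta_jF$ is the jump that a report of sensor $j$ would cause. By the compensation formula for Poisson processes \cite{bremaud}, $F(t)-\int_0^t\Lg F$ is a martingale, provided that the terms involved are integrable. They are integrable here, since $|\hat u_j|\le2$ and $|\delta|$ grows at most linearly in the number of reports. Below, $C$ denotes constants that may change from line to line.

\emph{Energy identity.} Let $\nu=0$ and $\psi_j=u_j\times\hat u_j=-u_j\times z_j$. Between reports, $\dot z_j=-\Omega\times z_j-\delta\times\hat u_j$, so
\begin{equation}\label{eq:zdot}
\frac{d}{dt}\frac{|z_j|^2}{2}=-u_j\cdot(\delta\times\hat u_j)=\delta\cdot\psi_j .
\end{equation}
As in \cite{bss,martin}, take the sum of a kinetic term and a Wahba-type term,
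\[
V=\frac12|\delta|^2+\frac\gamma2\sum_j\lambda_j^2|z_j|^2 .
\]
Without $\Pi$, a report of sensor $j$ gives $\delta^+=\delta-\gamma\lambda_j\psi_j$ and $z_j^+=(1-\alpha)z_j$. Hence
\[
\Delta_jV=-\gamma\lambda_j\,\delta\cdot\psi_j
+\frac{\gamma\lambda_j^2}{2}\big(\gamma|\psi_j|^2-\alpha(2-\alpha)|z_j|^2\big).
\]
After multiplication by $\lambda_j$, the first term cancels the contribution of \eqref{eq:zdot}. We obtain the exact identity
\begin{equation}\label{eq:energy}
\Lg V=\frac\gamma2\sum_j\lambda_j^3\big(\gamma|\psi_j|^2-\alpha(2-\alpha)|z_j|^2\big).
\end{equation}
With $\Pi$, the right side is an upper bound for $\Lg V$. Since $|\psi_j|\le|z_j|$, the condition $\gamma<\alpha(2-\alpha)$ gives $\Lg V\le-c_0|z|^2$ for some $c_0>0$.

\emph{Strict Lyapunov function.} Let $Y=\delta\cdot\sum_j\psi_j$. Between reports, $\dot\psi_j=-\Omega\times\psi_j+u_j\times(\delta\times\hat u_j)$, so
\[
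\delta\cdot\dot\psi_j\ge|\delta\times u_j|^2-(\bar\Omega+|\delta|)\,|\delta||z_j| .
\]
At a report, $|\delta^+-\delta|\le\gamma\lambda_j|z_j|$ and $\psi_j^+=(1-\alpha)\psi_j$. Thus $|\Delta_jY|\le C(|\delta||z|+|z|^2)$. Also $\sum_j|\delta\times u_j|^2\ge\sigma^2|\delta|^2$. For each $B>0$, Young's inequality now gives
\[
\Lg Y\ge\tfrac12\sigma^2|\delta|^2-C_B|z|^2\quad\text{when }|\delta|\le B .
\]
Let $W_B=V-\vartheta_BY$ with $\vartheta_B>0$ small. Then $W_B$ lies between two positive multiples of $|x|^2$ for all $x$, and for some $\mu_B>0$,
\begin{equation}\label{eq:strict}
\Lg W_B\le-2\mu_BW_B\quad\text{when }|\delta|\le B .
\end{equation}

\emph{Sufficiency in (a).} Take $B=2\bar b$. The function $W_B$ is a quadratic form in $x$ whose coefficients are bounded and depend only on the $u_j$. Noise changes $\dot x$, and the value of $x$ after a report, by at most $C\nu$. Bounding each jump by its supremum over the admissible noise values, we get
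\[
\Lg W_B\le-2\mu_BW_B+C(\nu|x|+\nu^2)\le-\mu_BW_B+C\nu^2 .
\]
The compensation formula for $e^{\mu_Bt}W_B$ gives \eqref{eq:pges}.

\emph{Necessity in (a).} Let $\gamma\ge\alpha(2-\alpha)$. Take $\nu=0$, $b=0$, $z(0)=0$ and $|\delta(0)|=\eps\le\bar b$. Between reports, $\frac{d}{dt}|x|\le C|x|$, and each report multiplies $|x|$ by at most a constant. The number of reports in $[0,t]$ has all exponential moments. Hence $\E\sup_{[0,t]}|x|^4\le C_t\eps^4$.

The scalar $\pi_j=u_j\cdot z_j$ starts at zero. It has derivative $\delta\cdot\psi_j$ between reports, and it is multiplied by $1-\alpha$ at a report of sensor $j$. So $|\pi_j(t)|\le t\sup_{[0,t]}|x|^2$.

The projection acts only when $|\delta-\gamma\lambda_j\psi_j|>\bar b$. It therefore lowers $V$ by at most $|\delta-\gamma\lambda_j\psi_j|^4/(2\bar b^2)\le C|x|^4$. Since $|\psi_j|^2=|z_j|^2-\pi_j^2$, the identity \eqref{eq:energy} yields
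\[
\Lg V\ge-C\Big(|x|^4+\sum_j\pi_j^2\Big).
\]
Thus $\E V(t)\ge\eps^2/2-C_t\eps^4$. On the other hand, \eqref{eq:pges} would give $\E V(t)\le\eps^2/4$ for some $t$ independent of $\eps$. These bounds are incompatible for small $\eps$.

\emph{Part (b).} By \eqref{eq:energy}, $V$ is a nonnegative supermartingale, so $\sup_t|\delta|<\infty$ almost surely. For integers $s\ge0$ and $B\ge1$, consider $e^{2\mu_Bt}W_B(t)$ for $t\ge s$, stopped when $|\delta|$ first exceeds $B$. By \eqref{eq:strict}, it is a nonnegative supermartingale. Almost surely, all of these countably many processes are bounded. Taking $s=0$ and $B$ large shows that $x(t)\to0$. Taking $B=1$ and $s$ large then gives the claim with $\mu'=\mu_1$.
\end{proof}

The cancellation in \eqref{eq:energy} also works when the scale factors and alignment of the gyro are unknown. Suppose that
\[
\Omega=\Theta\varphi,\qquad \varphi=(\Omega^m,1)\in\mathbb R^4,
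\]
with an unknown constant matrix $\Theta\in\mathbb R^{3\times4}$. In \eqref{eq:flow}, replace $\Omega^m-\hat b$ by $\hat\Theta\varphi$. In \eqref{eq:jump}, replace the first line by
\begin{equation}\label{eq:cal}
\hat\Theta^+=\hat\Theta+\gamma\lambda_j(u_j^m\times\hat u_j)\varphi^T .
\end{equation}

\begin{theorem}\label{th:3}
On the same Poisson schedule, let the measurements be noise-free. Let $\varphi$ be adapted and left-continuous with $|\varphi|\le\bar\varphi$, and let $\gamma\bar\varphi^2<\alpha(2-\alpha)$. Then, for every $\Theta$ and every initial state,
\[
\E\int_0^\infty\|\hat R-R\|^2dt<\infty,\qquad \|\hat R(t)-R(t)\|\to0\quad\text{a.s.}
\]
\end{theorem}

\begin{proof}
Let $\tilde\Theta=\Theta-\hat\Theta$. Equation \eqref{eq:zdot} holds with $\delta=\tilde\Theta\varphi$. In $V$, replace $|\delta|^2$ by the squared Frobenius norm $\|\tilde\Theta\|_F^2$. By \eqref{eq:cal}, a report of sensor $j$ changes $\frac12\|\tilde\Theta\|_F^2$ by
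\[
-\gamma\lambda_j\,\delta\cdot\psi_j+\tfrac12\gamma^2\lambda_j^2|\varphi|^2|\psi_j|^2 .
\]
So \eqref{eq:energy} holds with $|\varphi|^2|\psi_j|^2$ in place of $|\psi_j|^2$, and $\Lg V\le-c_0|z|^2$ for some $c_0>0$. It follows that $\E\int_0^\infty|z|^2dt\le V(0)/c_0$, and that $B=1+\sup_t|\delta|$ is finite almost surely.

The quantity $|z_j|$ never jumps upward, and by \eqref{eq:zdot} it increases at a rate of at most $B$. If $|z_j(t)|\ge\eps$ and $t\ge\eps/(2B)$, then $|z_j|\ge\eps/2$ on $[t-\eps/(2B),t]$. Since $\int_0^\infty|z|^2dt<\infty$ almost surely, this cannot happen for arbitrarily large $t$. Hence $z(t)\to0$, and \eqref{eq:out} gives both claims.
\end{proof}

Theorem~\ref{th:3} needs no excitation. It does not assert that $\hat\Theta\to\Theta$, since $\Theta$ need not be identifiable.

\section{Examples of sampling schedules}\label{sec:4}

We return to the setting of Section~\ref{sec:3b}. The \emph{span} $d$ of a distribution on $(0,\infty)$ is the largest number whose integer multiples carry the distribution, with $d=0$ if there is no such number.

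The renewal theorem \cite[Ch.~XI]{feller} states the following for independent, identically distributed gaps with span $d$ and finite mean $\bar\tau$. If $d>0$, the probability of a renewal at $ld$ tends to $d/\bar\tau$ as $l\to\infty$. If $d=0$, the mean number of renewals in $(t,t+\ell]$ tends to $\ell/\bar\tau$ as $t\to\infty$, for each $\ell>0$.

Given that $(t,t+\ell]$ contains a renewal, the mean number it contains is bounded independently of $t$. If the gaps are bounded, the process also restarts within a bounded time after any $s$. For bounded gaps we therefore have the following property.

\smallskip
\noindent(R) There are $L_0,p_0>0$, depending on $\ell$ when $d=0$, such that given $\F_s$, each point of $d\mathbb Z$ (if $d>0$) or each interval of length $\ell$ (if $d=0$) in $[s+L_0,\infty)$ is hit with probability at least $p_0$.
\smallskip

\begin{corollary}\label{cor:1}
Under the hypotheses of Theorem~\ref{th:1}, let the gaps $\tau_i-\tau_{i-1}$, with $\tau_0=0$, be bounded and identically distributed with span $d$. Let each gap be independent of the earlier pairs of the schedule. Then (i)--(iii) hold if and only if $\bar\Omega d<2\pi$.
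\end{corollary}

\begin{proof}
If $d\ge T_*$, all instants lie in the sparse set $d\mathbb Z$, so (i) fails. If $0<d<T_*$, take $\eps=\min\{d,T_*-d\}/3$. For sparse $Z$, two points at distance $d$ cannot both lie in $Z^\eps$, and (R) applies. If $d=0$, take $\eps=\ell=T_*/4$. The components of $Z^\eps$ have length $T_*/2$ and are at least $T_*/2$ apart. Every interval of length $2T_*$ thus contains an interval of length $\ell$ outside $Z^\eps$, and (R) applies again.
\end{proof}

For the periodic schedule of \cite{bss}, the condition reads $\bar\Omega nh<2\pi$. When it fails, the two motions built from $Z=nh\mathbb Z$ in the proof of Theorem~\ref{th:1} have constant angular velocities. The obstruction is therefore present in the discrete model \eqref{eq:disc} as well.

As a numerical illustration, let $\bar\Omega=2000^\circ/\mathrm{s}$, so that $T_*=0.18$~s. Gaps drawn at random from $\{0.2,0.4\}$~s do not admit an estimator with property (iii). Gaps drawn at random from $\{1.00,1.01\}$~s admit one with property (ii), although the body may turn more than five times between any two samples.

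The randomness need not accumulate. Let $h<T_*$, $n\ge2$ and $\tau_i=(in+\xi_i)h$, where $\xi_i\in\{0,1\}$ is a fair coin independent of the past. Consider the first $i$ with $inh>s$. The two possible values of $\tau_i$ show that \eqref{eq:af} holds with $L=(n+1)h$ and $\eps=\min\{h,T_*-h\}/3$. For fixed $h$, $\bar\Omega$ and $\eta$ we have $1/\eps_1=O(n)$, $1/\kappa=O(n^2)$ and $\Lambda=O(n^3M)$. Hence \eqref{eq:M} holds with $M=O(\log n)$. Under Assumption~\ref{as:1}, the time constant $1/\mu$ in \eqref{eq:ges} then spans $O(\log n)$ sampling instants, with $C$ polynomial in $n$.

Sensors with separate clocks may violate Assumption~\ref{as:1}, because the time of a report can reveal which sensor made it. The following case is nevertheless covered by the same scheme.

\begin{corollary}\label{cor:2}
Let $0<\bar b\le\bar\Omega/2$, and let the motion be nonrandom. Let two non-collinear directions $e_1,e_2$ be reported on independent renewal clocks, each with bounded gaps of span zero. Then the scheme \eqref{eq:bank}, with suitable constants, satisfies \eqref{eq:ges}.
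\end{corollary}

\begin{proof}
Take $\eta=|e_1\times e_2|/2$ and $\eps_1=T_*/4$, and define $w,\kappa_0,\kappa$ as before. Apply (R) to both clocks with $\ell=\eta\kappa_0/2$. Set $p=p_0$ and $L=L_0+T_*/2+\ell$.

The schedule entered the proof of \eqref{eq:ges} only through three events in the proof of Lemma~\ref{lem:3}(b), each needed with conditional probability at least $p$ in a block $(t,t+L]$. They are a first report, a report completing the anchor, and a report satisfying \eqref{eq:detect}. The first two follow from (R).

For the third, Lemma~\ref{lem:2}(b) gives $\|Q_c(\tau)-X_c\|\ge\kappa_0|\delta|$ at $\tau=t+L_0$ or at $\tau=t+L_0+T_*/2$. By \eqref{eq:axis} and \eqref{eq:sigma}, some $j$ then satisfies $|(X_c-Q_c(\tau))^Te_j|\ge\eta\kappa_0|\delta|$. The pair $(\tau,j)$ can be chosen $\F_t$-measurably among four values. By Lemma~\ref{lem:2}(a), \eqref{eq:detect} holds for $e_j$ throughout $(\tau,\tau+\ell]$. Sensor $j$ reports in this interval with conditional probability at least $p$.
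\end{proof}

\section{Conclusion}\label{sec:5}

With an unknown gyro bias, multi-rate attitude estimation is possible on some schedules and impossible on others. Under the hypotheses of Theorem~\ref{th:1}, the alias-free schedules are exactly those that admit a uniformly convergent estimator robust to noise, and on them the convergence can be made global and exponential in mean square. For bounded renewal gaps the deciding quantity is their span. On Poisson schedules, an exact energy identity gives a constant-gain filter for all sampling rates, and without noise it extends to an uncalibrated gyro.

The bank used for general schedules is too large for practical use, and its constants have not been optimized. All the attitude estimates constructed here may jump at update times, unlike those of \cite{wang}, and they require exact time stamps. It remains open whether a filter as simple as \eqref{eq:flow}, \eqref{eq:jump} exists for every alias-free schedule, and which condition replaces \eqref{eq:af} when the motion depends on past samples.

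\end{document}
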